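\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sn}[1]{[\![#1]\!]}

\begin{document}

\title[CRRR with Many Covariates]{Conditional Rank-Rank Regression with Many Covariates: Root-$n$ Inference up to the Sharp Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The slope of the conditional rank-rank regression is the average Spearman correlation between two outcomes given covariates. Chernozhukov, Fern\'andez-Val, Meier, van Vuuren and Vella proved a central limit theorem for its distribution regression estimator, assuming a fixed number $d$ of regressors and a parametric model for the tails. We find how fast $d$ can grow with the sample size $n$ when leverage is of order $d$ and the conditional distributions overlap. For continuous outcomes and no tail model, we construct an estimator that is root-$n$ normal for $d$ up to $n^{3/4}/\log^8 n$. The exponent is sharp: the minimax rate is $n^{-1/2}+(d/n)^2$ up to a factor $n^{o(1)}$. Under the original tail model, the original limit distribution is attained for $d$ up to $n/\log^8 n$. Root-$n$ normality holds in this wider range also for outcomes with mass points at both ends of their support. We use no sparsity and no restriction on the conditional copula, and we give uniformly valid confidence intervals.
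\end{abstract}

\maketitle

\section{Introduction}

The conditional rank-rank regression (CRRR) relates the position of an outcome $Y$ among units with the same covariates $X$ to the position of a second outcome $W$ among those units. Its slope $\rho_C$ averages the conditional Spearman correlation over $X$. In a study of income mobility, it measures how much rank persists across generations among comparable families. \citet{crrr}, henceforth CFMVV, proposed CRRR and estimated the conditional ranks by distribution regression (DR), which fits one binary regression at each value of the outcome. Their main result, Theorem 6.1, states that the resulting estimators of $\rho_C$ are root-$n$ normal. It holds the number $d$ of regressors fixed, takes the outcomes to be continuous, and assumes a logistic location model in each tail.

A fixed $d$ is a poor description of specifications with fixed effects for region, cohort, school or employer. Plugging in estimated ranks creates a bias that can be of order $d/n$, so the normal approximation can fail once $d$ reaches $\sqrt n$. We ask how many regressors can be accommodated by \emph{any} estimator. The answer depends on the tails. Suppose that the logistic DR model holds, that leverage is of order $d$, and that the conditional and marginal laws of each outcome have a density ratio bounded above and below.
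\begin{enumerate}
\item With continuous outcomes and no tail model, root-$n$ normal inference is possible for $d\lesssim n^{3/4}/\log^8n$ (Theorems \ref{thm:main} and \ref{thm:infer}).
\item In the same model no estimator is uniformly root-$n$ consistent when $d=n^{\mu}$ with $3/4<\mu<1$. For all $\mu\in(0,1)$ the minimax rate is $n^{-\min(1/2,\,2-2\mu)+o(1)}$ (Theorem \ref{thm:lower}).
\item With the tail model of CFMVV, the limit distribution in their theorem is attained for $d\lesssim n/\log^8n$. Root-$n$ normality holds in the same range for ordinal or doubly censored outcomes whose extreme values are not rare.
\end{enumerate}
Thus the tail model is unnecessary for root-$n$ inference below the exponent $3/4$, while above it the tail model changes the attainable rate.

The estimator solves the DR score equations with random complex weights. The weights have mean one, and their moments of orders $2$ to about $3\log n$ vanish. An analytic function of the solution therefore responds to each observation almost linearly on average, which removes the bias at every threshold where the regression can be fitted. At more extreme thresholds we ignore the covariates. The lower bound shows that, up to a factor $n^{o(1)}$, nothing is lost by doing so. Its proof hides the dependence between $Y$ and $W$ in a high-order interaction of fixed effects in the lower tail of $Y$.

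Several papers study the same parameter. \citet{liu} defined it as a covariate-adjusted Spearman correlation, and \citet{petersen} used a trimmed version to test conditional independence. \citet{cw} developed inference for regressions with marginal ranks, allowing for ties. Two recent papers are closest to ours. \citet{wang} estimate the conditional ranks by deep transformation models and define CRRR for discrete outcomes. Their limit theory is for continuous outcomes and models of fixed complexity. \citet{eg} derive locally robust moments for CRRR and allow nonparametric first steps, which we do not. Their inference rests on remainder conditions that involve an estimated representer. For CRRR the representer depends on the conditional copula, which is unrestricted here and which our estimator never estimates. To our knowledge, the dimension threshold and the minimax rate for $\rho_C$ in the DR model have not been determined before.

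Our tools have antecedents as well. The $\sqrt n$ barrier for two-step estimators is analyzed by \citet{cjm}. The jackknife \citep{lin} and higher-order corrections \citep{robins08,kl,chang} pass it for various smooth functionals. The additional difficulty in CRRR is that it involves a continuum of regressions whose information vanishes in the tails. Imaginary noise is used to cancel moments in measurement error models by \citet{novick}. Our weights come from the interpolation formula of \citet{riesz}, and we analyze them by Lindeberg's replacement method. The use of separate folds for the two ranks follows \citet{nr}. The lower bound uses priors with random signs, as in \citet{robins09}.

\medskip
\paragraph{\textbf{Outline}} Section \ref{sec:example} explains the two sources of bias in an example. Section \ref{sec:crrr} defines the parameter, and Section \ref{sec:estim} gives the algorithms. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app:proofs}.

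\section{Many Covariates: A Conceptual Example}\label{sec:example}

Let $X$ indicate one of $d$ equally likely regions. Let $(Y,W)$ be continuous and independent of $X$, with Spearman correlation $\rho$ and Kendall correlation $\tau_K$, so that $\rho_C=\rho$. Without tail extrapolation, DR returns the empirical distribution within each region. In a region with $T$ observations, the estimated rank of $Y_i$ satisfies
\[
\widehat U_i-\tfrac12=\frac1{2T}\Big(1+\sum_{j\ne i}\operatorname{sign}(Y_i-Y_j)\Big),
\]
and the estimated rank $\widehat V_i$ of $W_i$ has the same form. Hence
\[
12\,\Ep\big[(\widehat U_i-\tfrac12)(\widehat V_i-\tfrac12)\mid T\big]
=\frac{3+3(T-1)\tau_K+(T-1)(T-2)\rho}{T^2}.
\]
If $d/n\to0$, the sample average of $12(\widehat U_i-\frac12)(\widehat V_i-\frac12)$ therefore has bias $[3(\tau_K-\rho)+o(1)]\,d/n$. For a normal pair with correlation $.6$ this is about $-.52\,d/n$. It is as large as the sampling error when $d$ is of order $\sqrt n$.

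This first source of bias is easy to remove in the example, because conditional probabilities are linear in the region indicators. Now add effects for school and employer. The cells are no longer replicated, and the probabilities are nonlinear in the effects. A second source of bias then appears. Only about $np$ observations lie below the $p$-quantile of $Y$, so for $p<d/n$ there are fewer such observations than coefficients. A fraction of order $d/n$ of the sample lies in this range, and its ranks are of order $d/n$. This suggests an error of order $(d/n)^2$, which equals $n^{-1/2}$ at $d=n^{3/4}$. Section \ref{sec:theory} shows that the first source of bias can be removed in general and that the second cannot.

\section{Conditional Rank-Rank Regression}\label{sec:crrr}

Let $Z=(Y,W,X)$ have law $P$, with $X\in\mathbb R^d$, and let $R$ stand for either outcome. To allow for ties, call a half-line $A$ of the form $(-\infty,r)$ or $(-\infty,r]$ a \emph{cut}. Suppressing the dependence on $R$, write
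\[
F_A(x)=P(R\in A\mid X=x),\qquad \pi_A=P(R\in A),\qquad p_A=\pi_A(1-\pi_A).
\]
The centered conditional mid-rank at a point $z$ with $R=r$ and $X=x$ is
\begin{equation}\label{eq:rank}
u_R(z)=\tfrac12\big[F_{(-\infty,r)}(x)+F_{(-\infty,r]}(x)\big]-\tfrac12 .
\end{equation}
It has mean zero given $X$. For $R,S\in\{Y,W\}$ put
\[
\theta_{RS}=\Ep[u_R(Z)u_S(Z)],\qquad \rho_C=\theta_{YW}/\sqrt{\theta_{YY}\theta_{WW}} .
\]
For continuous outcomes $\theta_{RR}=1/12$, and $\rho_C=12\,\theta_{YW}$ is the slope of CFMVV.

\section{Debiased Distribution Regression Estimator of CRRR}\label{sec:estim}

\subsection{DR Model for Conditional Distributions}
Let $\Lambda(z)=1/(1+e^{-z})$ and $\lambda=\Lambda(1-\Lambda)$. The logistic DR model \citep{fp,cfm} specifies $F_A(x)=\Lambda(x'\beta_A)$, with a separate coefficient for each cut.

The tail model of CFMVV uses known points $r_0^-<\bar r^-\le\bar r^+<r_0^+$ for each outcome. Let $(\bar r,r_0)$ be either $(\bar r^-,r_0^-)$ or $(\bar r^+,r_0^+)$. Put $\bar A=(-\infty,\bar r]$, $A_0=(-\infty,r_0]$ and $s(r)=(r-\bar r)/(r_0-\bar r)$. The model states that, for an unknown scalar $\gamma$ specific to the tail,
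\begin{equation}\label{eq:tail}
F_{(-\infty,r]}(x)=\Lambda\big(x'\beta_{\bar A}+s(r)\gamma\big)\quad\text{whenever } s(r)\ge0 .
\end{equation}
In their notation $\gamma=(r_0-\bar r)\alpha_R(\bar r)$. Only Algorithm \ref{alg:tail} uses \eqref{eq:tail}.

\subsection{Estimation}
We observe $n$ independent copies of $Z$. For simplicity, $n$ is a multiple of six. Put $m=\lceil3\log n\rceil$, and let the complex random variable $\omega$ take the value
\begin{equation}\label{eq:weights}
w_l=\frac m2\big(1-e^{\mathrm i\pi(2l-1)/m}\big)\quad\text{with probability } |w_l|^{-2},\qquad l=1,\dots,m .
\end{equation}
Lemma \ref{lem:weights} shows that these probabilities add to one, that $\Ep\omega=1$, and that $\Ep\omega^j=0$ for $2\le j\le m$. A prime always denotes transposition without conjugation.

\begin{algorithm}[Estimator without a Tail Model]\label{alg:main}
Choose $\tau\in(0,1]$ and an integer $M\in[\log n,n]$. Split the sample into folds $I_1,I_2,I_3$ of equal size. Carry out steps (1)--(3) on each fold $I$, for both outcomes, with weights independent of the data and across folds.
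\begin{enumerate}
\item Draw independent weights $\omega_i$ from \eqref{eq:weights}. For each cut $A$ consider
\begin{equation}\label{eq:score}
\sum_{i\in I}\omega_iX_i\big[1\{R_i\in A\}-\Lambda(X_i'b)\big]=0,\qquad b\in\mathbb C^d,\quad\max_{i\in I}|\im X_i'b|\le1/m .
\end{equation}
Set $\widehat\eta_A(x)=x'\widehat b$ if there is exactly one solution $\widehat b$ and $|\im x'\widehat b|\le1$. Otherwise set $\widehat\eta_A(x)=0$.
\item Repeat step (1) with $M$ independent sets of weights. For real $c$ put
\[
\widetilde F_{A,c}(x)=\frac1M\sum_{j=1}^M\re\Lambda\big(\widehat\eta_{A,j}(x)+c\big).
\]
\item Let $\widehat\pi_A$ be the fraction of the fold with $R_i\in A$. Set $\widehat F_A=\widehat\pi_A$ if $\widehat\pi_A(1-\widehat\pi_A)<\tau$, and $\widehat F_A=\widetilde F_{A,0}$ otherwise.
\item Let $\widehat u_R^{(k)}$ be \eqref{eq:rank} with the $\widehat F_A$ of fold $k$ in place of $F_A$. With fold indices taken modulo three, compute
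\[
\widehat\theta_{RS}=\frac1n\sum_{k=1}^3\sum_{i\in I_k}\widehat u_R^{(k+1)}(Z_i)\,\widehat u_S^{(k+2)}(Z_i).
\]
The correlation-based estimator is $\widehat\rho_C=\widehat\theta_{YW}/(\widehat\theta_{YY}\widehat\theta_{WW})^{1/2}$, truncated to $[-2,2]$ and set to zero unless both variances are positive. For continuous outcomes, the fully-restricted estimator is $\breve\rho_C=12\,\widehat\theta_{YW}$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Estimator with the Tail Model]\label{alg:tail}
Replace step (3) of Algorithm \ref{alg:main} by the following. For cuts with endpoint in $[\bar r^-,\bar r^+]$ set $\widehat F_A=\widetilde F_{A,0}$. For each tail, split the fold in half. Compute $\widetilde F_{\bar A,c}$ from one half, and find the $c$ for which $\widetilde F_{\bar A,c}(X_i)-1\{R_i\le r_0\}$ sums to zero over the other half. Take $c=0$ if there is none. Exchange the halves, and let $\widehat\gamma$ be the average of the two values. For a cut with endpoint $r$ in this tail set $\widehat F_A=\widetilde F_{\bar A,\,s(r)\widehat\gamma}$, where $\widetilde F$ is now computed from the whole fold.
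\end{algorithm}

\begin{remark}[Computation]
The system \eqref{eq:score} changes only when the cut passes an observation, so there are finitely many systems to solve. By Lemma \ref{lem:weights}, each has at most one solution if the regressors in the fold have full rank. The same lemma shows that $\widetilde F_{A,c}$ lies in $[0,1]$ and is strictly increasing in $c$.
\end{remark}

\subsection{Inference}
We estimate the variance from independent batches, in the spirit of \citet{im}.

\begin{algorithm}[Confidence Interval]\label{alg:ci}
Form $G=\lfloor(\log n)/2\rfloor$ disjoint batches of size $n'=6\lfloor n/(6G)\rfloor$. Compute the estimator on each batch, with $n'$ in place of $n$, the same $\tau$ and $M$, and independent weights. Let $\widehat\sigma^2$ be $n'$ times the sample variance of the $G$ estimates. Report $\mathrm{CI}_{1-\alpha}=\widehat\rho_C\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt n$, where $\widehat\rho_C$ uses the full sample and $z_{1-\alpha/2}$ is the standard normal quantile.
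\end{algorithm}

\section{Asymptotic Theory}\label{sec:theory}

The analysis has three steps. We first linearize averages of the estimated ranks, with an explicit remainder. We then linearize the estimators of $\rho_C$. Finally we show that the part of the remainder due to the tails cannot be avoided.

The model is indexed by a leverage bound $\kappa$, which may grow with $n$, and a fixed constant $B>1$.

\begin{assumption}[DR Model]\label{ass:dr}
For $R\in\{Y,W\}$ and all $x$ in the support of $X$:
(a) for each cut with $p_A>0$ there is $\beta_A\in\mathbb R^d$, not depending on $x$, such that $F_A(x)=\Lambda(x'\beta_A)$;
(b) $\Sigma=\Ep[XX']$ is nonsingular and $x'\Sigma^{-1}x\le\kappa$;
(c) the law of $(R,X)$ has a density $\varrho_R$ with values in $[1/B,B]$ with respect to the product of its two marginals;
(d) $\theta_{RR}\ge1/(12B)$.
\end{assumption}

\begin{assumption}[Tail Model]\label{ass:tail}
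Both outcomes are continuous and satisfy \eqref{eq:tail} in both tails. For each outcome, the intervals $(-\infty,r_0^-]$, $(r_0^-,\bar r^-]$, $(\bar r^+,r_0^+]$ and $(r_0^+,\infty)$ have probability at least $1/B$.
\end{assumption}

\begin{remark}[Scope of the Conditions]
Taking expectations in (b) gives $d\le\kappa$. One can take $\kappa=O(d)$ for bounded regressors with the eigenvalues of $\Sigma$ bounded away from zero, and for balanced multi-way fixed effects. Condition (c) holds uniformly in $d$ in, for example, a logistic location model with a bounded index. Condition (d) is automatic for continuous outcomes. No condition concerns the dependence between $Y$ and $W$ given $X$.
\end{remark}

\begin{remark}[Relation to the Conditions of CFMVV]\label{rem:nest}
Every law covered by their Theorem 6.1 satisfies Assumptions \ref{ass:dr} and \ref{ass:tail} for some finite $\kappa$ and $B$. Their covariates have compact support and a nonsingular information matrix, which gives (b). Their conditional density $f(r\mid x)$ is positive and continuous, so $f(r\mid x)/f(r\mid\tilde x)$ is bounded for $r\in[\bar r^-,\bar r^+]$. In the tails, \eqref{eq:tail} bounds this ratio by $\exp|(x-\tilde x)'\beta_{\bar A}|$. This gives (c).
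\end{remark}

We treat two cases together. Let $\nu_R$ be the law of a cut whose endpoint is distributed as $R$ and which is open or closed with probability $1/2$ each. Define
\[
\epsilon_n=\frac{\sqrt\kappa\,\log^3n}{n}+\sqrt{\frac{\log n}{nM}},\qquad
\Delta(\tau)=\sum_{R\in\{Y,W\}}\int p_A\,1\{p_A\le2\tau\}\,\dd\nu_R(A).
\]
\begin{itemize}
\item[] \textbf{Case I.} Assumption \ref{ass:dr} holds, $\kappa\log^6n\le n\tau$, and Algorithm \ref{alg:main} is used. Put $\epsilon=\epsilon_n+\Delta(\tau)$.
\item[] \textbf{Case II.} Assumptions \ref{ass:dr} and \ref{ass:tail} hold, $\kappa\log^6n\le n$, and Algorithm \ref{alg:tail} is used. Put $\epsilon=\epsilon_n$.
\end{itemize}
For a continuous outcome, $\pi_A$ is uniform under $\nu_R$. Since $p_A\le2\tau$ implies $\min(\pi_A,1-\pi_A)\le4\tau$,
\begin{equation}\label{eq:Delta}
\Delta(\tau)\le32\,\tau^2\qquad\text{if $Y$ and $W$ are continuous.}
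\end{equation}

To describe the influence functions, let $e_A=1\{R\in A\}-F_A(X)$ and $J_A=\Ep[\lambda(X'\beta_A)XX']$. Put
\[
\ell_{A,x}(Z)=\lambda(x'\beta_A)\,x'J_A^{-1}Xe_A ,
\]
with $\ell_{A,x}=0$ if $p_A=0$. In Case II, for cuts with endpoint $r$ in a tail, put instead
\begin{align*}
\ell_{A,x}(Z)&=\lambda(x'\beta_A)\big[x'J_{\bar A}^{-1}Xe_{\bar A}+s(r)\phi(Z)\big],\\
\phi(Z)&=\frac{e_{A_0}-\Ep[\lambda(X'\beta_{A_0})X']J_{\bar A}^{-1}Xe_{\bar A}}{\Ep[\lambda(X'\beta_{A_0})]}.
\end{align*}
For a bounded function $g$ define
\[
\psi_R[g](Z)=\frac12\int g(\tilde z)\big[\ell_{(-\infty,\tilde r),\tilde x}(Z)+\ell_{(-\infty,\tilde r],\tilde x}(Z)\big]\dd P(\tilde z).
\]
We write $Pf=\int f\,\dd P$, holding any estimated quantities in $f$ fixed. The norm $\|\cdot\|_q$ is the $L^q$ norm over the data and the weights. In the upper bounds, $C$ and $n_0$ depend only on $B$.

\begin{lemma}[Linearization of the Estimated Ranks]\label{lem:ranks}
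Let $\widehat u_R$ be computed from one fold, with empirical measure $P_I$. In Cases I and II, for $n\ge n_0$ and every measurable real $g$ with $|g|\le1$:
\begin{enumerate}
\item $\big\|P[g(\widehat u_R-u_R)]-P_I\psi_R[g]\big\|_2\le C\epsilon$;
\item $\Ep\,P(\widehat u_R-u_R)^2\le Cn\epsilon^2$;
\item $P\psi_R[g]=0$, $P\psi_R[g]^2\le CPg^2$ and $|\psi_R[g]|\le C\sqrt\kappa$.
\end{enumerate}
\end{lemma}

Now let
\begin{gather*}
\psi_{RS}=u_Ru_S-\theta_{RS}+\psi_R[u_S]+\psi_S[u_R],\\
\psi=\frac{\psi_{YW}}{\sqrt{\theta_{YY}\theta_{WW}}}-\frac{\rho_C}2\Big(\frac{\psi_{YY}}{\theta_{YY}}+\frac{\psi_{WW}}{\theta_{WW}}\Big),\qquad\sigma^2=P\psi^2 .
\end{gather*}

\begin{theorem}[Linear Representation of $\widehat\rho_C$ and $\breve\rho_C$]\label{thm:main}
In Cases I and II, for $n\ge n_0$, we have $P\psi=0$, $\sigma\le C$ and
\[
\Big\|\widehat\rho_C-\rho_C-\frac1n\sum_{i=1}^n\psi(Z_i)\Big\|_2\le C\epsilon .
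\]
For continuous outcomes the same holds for $\breve\rho_C$, with $12\,\psi_{YW}$ in place of $\psi$.
\end{theorem}

\begin{theorem}[Limit Distribution and Inference]\label{thm:infer}
Let $M=\lceil\log^2n\rceil$. Consider any sequence of laws that satisfies Assumption \ref{ass:dr} with a fixed $B$, has $\sigma$ bounded away from zero, and falls in one of these regimes:
\begin{enumerate}
\item[(a)] the outcomes are continuous, $\kappa\le n^{3/4}/\log^8n$, and Algorithm \ref{alg:main} is used with $\tau=n^{-1/4}/\log n$;
\item[(b)] each outcome has a smallest and a largest value, both with probability at least $1/B$, $\kappa\le n/\log^8n$, and Algorithm \ref{alg:main} is used with $\tau=1/\log n$;
\item[(c)] Assumption \ref{ass:tail} holds, $\kappa\le n/\log^8n$, and Algorithm \ref{alg:tail} is used.
\end{enumerate}
Then
\[
\sqrt n(\widehat\rho_C-\rho_C)/\sigma\rightsquigarrow N(0,1),\qquad\widehat\sigma/\sigma\to_{\Pr}1,\qquad\Pr\{\rho_C\in\mathrm{CI}_{1-\alpha}\}\to1-\alpha .
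\]
In (a) and (c) the same holds for $\breve\rho_C$, with $\sigma^2=144\,P\psi_{YW}^2$.
\end{theorem}

\begin{remark}[Comparison with Theorem 6.1 of CFMVV]
In Case II, $\ell_{A,x}$ is their influence function $\ell_{r,x}$. Their Gaussian variables $Z_{1,\rho}$, $Z_{2,\rho}$ and $Z_{3,\rho}$ are the $P$-Brownian bridge evaluated at $\psi_{YW}$, $\psi_{WW}$ and $\psi_{YY}$. By Comment \ref{rem:nest} and Theorem \ref{thm:main}, Algorithm \ref{alg:tail} with $M=\lceil\log^2n\rceil$ has exactly their limit distributions under their conditions. The debiasing therefore costs nothing to first order. Because Theorem \ref{thm:infer} holds along every sequence of laws, its conclusions are uniform over each regime.
\end{remark}

Let $\mathcal P(\kappa,B)$ be the set of laws with continuous outcomes that satisfy Assumption \ref{ass:dr}.

\begin{theorem}[Minimax Rate and Sharpness of the Exponent]\label{thm:lower}
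Fix $B>1$ and an integer $K\ge1$. There are $c>0$ and $\kappa_0$, depending only on $B$ and $K$, such that for $\kappa_0\le\kappa\le n$ every estimator $T_n$, randomized or not, satisfies
\[
\sup_{P\in\mathcal P(\kappa,B)}\Pr\Big\{|T_n-\rho_C|\ge c\Big(\frac1{\sqrt n}+\frac{\kappa^{2K/(K+1)}}{n^2}\Big)\Big\}\ge\frac14 .
\]
Moreover, for $\kappa=n^\mu$ with $\mu\in(0,1)$ fixed,
\[
\inf_{T_n}\sup_{P\in\mathcal P(\kappa,B)}\|T_n-\rho_C\|_2=n^{-\min(1/2,\;2-2\mu)+o(1)} ,
\]
and Algorithm \ref{alg:main} with $\tau=\kappa\log^6n/n$ attains this rate.
\end{theorem}

\begin{remark}[Least Favorable Design]
The lower bound uses $K$ balanced sets of fixed effects, for which the leverage equals $d$. It holds even if the laws of $X$ and of $W$ given $X$ are known. It applies to every procedure, including debiased machine learning with any choice of learners.
\end{remark}

\section{Conclusion}\label{sec:concl}

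Root-$n$ inference on the CRRR slope is possible with far more regressors than the plug-in estimator tolerates. For continuous outcomes the critical exponent is $3/4$, and it is set by the few observations in the tails. A tail model, or mass points at the ends of the support, permits a nearly linear number of regressors.

The results assume a correctly specified logistic model with overlap. We have not optimized the logarithmic factors or studied finite-sample performance. The exact size of the factor $n^{o(1)}$ in Theorem \ref{thm:lower} and the optimal rate under arbitrary patterns of ties remain open.

\appendix

\section{Proofs of Section \ref{sec:theory}}\label{app:proofs}

The estimators are invariant under invertible real linear maps of $X$. In the proofs of the upper bounds we therefore take $\Sigma$ to be the identity, so that $\|X\|^2\le\kappa$. Here $\|\cdot\|$ is the Euclidean or operator norm. In those proofs $n\ge n_0$, and all $O$ and $o$ terms are uniform given $B$.

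We use two standard inequalities. If a real martingale starts at zero, has increments bounded by $b$ and has predictable variation at most $v$, then its maximal absolute value exceeds $u$ with probability at most $2\exp\{-u^2/(2v+2bu/3)\}$ \citep{freedman}. The same bound multiplied by $d$ holds for the norm of a sum of independent centered real symmetric $d\times d$ matrices, if each has norm at most $b$ and the sum of their expected squares has norm at most $v$ \citep[Theorem 1.4]{tropp}.

\subsection{The Weights and the Link}

\begin{lemma}\label{lem:weights}
(1) Formula \eqref{eq:weights} defines a distribution with $\Ep\omega=1$ and $\Ep\omega^j=0$ for $2\le j\le m$. Also $\Ep|\omega|^2=m$, $|\omega|\le m$ and $|\arg\omega|\le\pi/2-\pi/(2m)$. If $\varphi$ is holomorphic on $|s|<2m$, then
\begin{equation}\label{eq:riesz}
|\Ep\varphi(\omega)-\varphi(0)-\dot\varphi(0)|\le2^{-m}\sup|\varphi| ,
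\end{equation}
where the dot denotes the derivative.

(2) If $|\im z|\le1$, then $|\Lambda(z)-\frac12|\le\frac12$, $|\dot\lambda(z)|\le|\lambda(z)|\le1$ and $|\arg\lambda(z)|\le|\im z|$. For real $\eta$, $\lambda(\eta+z)=\lambda(\eta)e^w$ with $|w|\le|z|$.

(3) If the $X_i$, $i\in I$, span $\mathbb R^d$, then \eqref{eq:score} has at most one solution.
\end{lemma}

\begin{proof}
(1) Write $w_l=m(1-\zeta_l)/2$, where the $\zeta_l$ are the roots of $z^m+1$. Evaluate the identity $\sum_l(z-\zeta_l)^{-1}=mz^{m-1}/(z^m+1)$ and its derivative at $z=1$. This gives $\sum_l(1-\zeta_l)^{-1}=m/2$ and $\sum_l(1-\zeta_l)^{-2}=m/2-m^2/4$. On the unit circle $|1-\zeta|^{-2}=(1-\zeta)^{-1}-(1-\zeta)^{-2}$, so the probabilities add to one. Next, $\Ep\omega=\sum_l1/\bar w_l=1$. Since $w_l/\bar w_l=-\zeta_l$, for $2\le j\le m$ we have
\[
\Ep\omega^j=-(m/2)^{j-2}\sum_l\zeta_l(1-\zeta_l)^{j-2}=0,
\]
because $\sum_l\zeta_l^k=0$ for $1\le k<m$. The claims on $|\omega|$ are immediate. The claim on the argument follows from $\arg(1-e^{\mathrm it})=(t-\pi)/2$ for $0<t<2\pi$. By Cauchy's estimates, the Taylor terms of $\varphi(\omega)$ of order above $m$ add to at most $\sup|\varphi|\sum_{j>m}2^{-j}$. This proves \eqref{eq:riesz}.

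(2) We have $\dot\lambda/\lambda=1-2\Lambda=-\tanh(z/2)$, which has modulus at most one for $|\im z|\le\pi/2$. Integrating along a segment gives the representation of $\lambda(\eta+z)$. A vertical segment gives the bound on the argument.

(3) Subtract the equations at two solutions $b$ and $\tilde b$, and multiply by the conjugate transpose of $b-\tilde b$:
\[
\sum_i|X_i'(b-\tilde b)|^2\int_0^1\omega_i\lambda\big(X_i'[\tilde b+t(b-\tilde b)]\big)\dd t=0 .
\]
Each integrand is nonzero, and its argument is at most $\pi/2-\pi/(2m)+1/m<\pi/2$ in absolute value. Taking real parts gives $X_i'(b-\tilde b)=0$ for all $i$.
\end{proof}

\subsection{A Single Cut}
Fix a cut with $p_A>0$, drop the subscript $A$, and write $\eta(x)=x'\beta$. By Assumption \ref{ass:dr}(c), both $F(x)/\pi_A$ and $(1-F(x))/(1-\pi_A)$ lie in $[1/B,B]$. Hence
\begin{equation}\label{eq:scale}
B^{-2}p\le\lambda(\eta(x))\le B^2p,\qquad\|J^{-1}\|\le B^2/p .
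\end{equation}
By Lemma \ref{lem:weights}(2), $\lambda$ and $\dot\lambda$ are bounded by $Cp$ within distance one of $\eta(x)$. The next lemma keeps track of $p$, so that it applies to rare events.

\begin{lemma}\label{lem:cut}
Let Assumption \ref{ass:dr} hold, with $\kappa\log^6n\le2B^2np$. Let $\widehat\eta$ come from step (1) of Algorithm \ref{alg:main} on a sample of size $N\in[n/6,n]$. Put $\xi=\kappa/(Np)$ and $a=m^{3/2}\sqrt\xi$.
\begin{enumerate}
\item $\Ep\,P\{|\widehat\eta-\eta|>a\}\le Cn^{-6}$.
\item Let $c$ be real with $\lambda(\eta(X)+c)\le B^2p$ almost surely, and put
\[
S(x)=\Lambda(\widehat\eta(x)+c)-\Lambda(\eta(x)+c)-\lambda(\eta(x)+c)\,x'(NJ)^{-1}\sum_{i=1}^N\omega_iX_ie_i .
\]
Then $\|P[gS]\|_2\le Cm^3\sqrt\kappa/n$ for every function $g$ of $x$ with $|g|\le1$.
\end{enumerate}
\end{lemma}

The value $c=0$ is always allowed, and every $c$ is allowed if $p\ge B^{-2}$.

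\begin{proof}
The hypothesis gives $\xi\le Cm^{-6}$, so $am\le Cm^{-1/2}=o(1)$. Also $a\ge n^{-1/2}$ and $|S|\le2+Cm\kappa\le Cn$. We replace the population score by the observations one at a time, and show that the root moves almost as a martingale.

\smallskip
\textsc{Step 1.} (Reduction to a finite pool). Draw a pool of $n^{10}$ independent copies of $X$, with empirical measure $Q$. Sample $X_1,\dots,X_N$ from the pool with replacement. Generate the indicators $1\{R_i\in A\}$ independently with probabilities $F(X_i)$.

The sampled indices are distinct with probability at least $1/2$. Given distinct indices, the sample has its original law, and the unused pool points are independent copies of $X$, independent of the sample. Under this conditioning, $Q[gS]-P[gS]$ has second moment at most $Cn^2(n^{-10}+N^2n^{-20})\le Cn^{-8}$. It is therefore enough to prove two statements in the pool experiment: that $|\widehat\eta-\eta|\le a$ on the whole pool with probability at least $1-Cn^{-6}$, and that $\|Q[gS]\|_2\le Cm^3\sqrt\kappa/n$.

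Let $J_Q=Q[\lambda(\eta)xx']$. By Chebyshev's inequality in the Frobenius norm, with probability at least $1-Cn^{-6}$,
\[
\|Q[xx']-\Sigma\|\le1/n,\qquad\|J_Q-J\|\le p/n .
\]
Since $|S|\le Cn$, an event of probability $Cn^{-6}$ contributes at most $Cn^{-2}$ to $\|Q[gS]\|_2$. From now on we condition on a pool that satisfies these two bounds.

\smallskip
\textsc{Step 2.} (The path of roots). For $\delta\in\mathbb C^d$, let $|\delta|_Q$ be the maximum of $|x'\delta|$ over the pool. Then $|\delta|_Q\le\sqrt\kappa\|\delta\|$. Define
\begin{gather*}
f_x(\delta)=\Lambda(\eta(x)+x'\delta)-\Lambda(\eta(x)),\qquad q(\delta)=-Q[xf_x(\delta)],\\
\Psi_k(\delta)=\sum_{i\le k}\omega_iX_i[e_i-f_{X_i}(\delta)]+(N-k)q(\delta),
\end{gather*}
and let $-H_k(\delta)$ be the Jacobian of $\Psi_k$. On the convex set $\mathcal D=\{|\delta|_Q\le2a\}$ we have $|f_x|\le Cpa$ and $\|q\|\le Cpa$.

Starting from $\delta_0=0$, we construct roots $\delta_k$ of $\Psi_k$ recursively. Call $k$ \emph{regular} if all smaller indices are regular, $|\delta_k|_Q\le a$, and
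\begin{equation}\label{eq:reg}
\Big\|\sum_{i\le k}\big[\omega_i\lambda(\eta(X_i))X_iX_i'-J_Q\big]\Big\|\le aNp,\qquad\Big\|\sum_{i\le k}X_iX_i'\Big\|\le2N .
\end{equation}
The index $0$ is regular. If $k-1$ is not regular, we stop and set $\delta_k=\delta_{k-1}$. In the rest of this step and in Steps 3 and 4, suppose that $k-1$ is regular. Let $\Ep_{k-1}$ denote expectation given the first $k-1$ observations and weights.

Let $\mu_k$ be the measure $NQ$ plus masses $|\omega_i|$ at $X_i$ for $i<k$. Then $\|\int xx'\dd\mu_k\|\le CmN$. By \eqref{eq:reg} and the bound on $\dot\lambda$,
\begin{equation}\label{eq:hess}
\|H_{k-1}(\delta)-NJ\|\le CamNp\qquad\text{on }\mathcal D .
\end{equation}
For complex $|s|\le2m$ and $|t|\le\sqrt N$ put
\[
\Gamma(\delta;s,t)=\Psi_{k-1}(\delta)-tq(\delta)+sX_k[e_k-f_{X_k}(\delta)],
\]
so that $\Psi_k=\Gamma(\cdot\,;\omega_k,1)$. Consider the map $h\mapsto h+(NJ)^{-1}\Gamma(\delta_{k-1}+h;s,t)$ on the ball $\|h\|\le a/\sqrt\kappa$. There $\delta_{k-1}+h\in\mathcal D$. By \eqref{eq:scale} and \eqref{eq:hess}, the Jacobian of the map has norm at most $C(am+N^{-1/2}+m\kappa/N)\le1/2$. Its value at zero has norm at most $C(|s|\xi/\sqrt\kappa+|t|a/N)=o(a/\sqrt\kappa)$. So the map is a contraction of the ball. Its fixed point $h(s,t)$ satisfies
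\begin{equation}\label{eq:h}
\|h(s,t)\|\le C\big(|s|\xi/\sqrt\kappa+|t|a/N\big)\le a/\sqrt\kappa .
\end{equation}
The fixed point is holomorphic in the open polydisc, as a uniform limit of holomorphic iterates. Set $h_k=h(\omega_k,1)$ and $\delta_k=\delta_{k-1}+h_k$.

\smallskip
\textsc{Step 3.} (Conditional means). Let $\Phi$ be a scalar function that is holomorphic near $\mathcal D$ and has Lipschitz constant $L_\Phi$ on $\mathcal D$. We claim that
\begin{equation}\label{eq:drift}
|\Ep_{k-1}\Phi(\delta_k)-\Phi(\delta_{k-1})|\le CL_\Phi\,aN^{-3/2}.
\end{equation}
Put $\varphi(s,t)=\Phi(\delta_{k-1}+h(s,t))-\Phi(\delta_{k-1})$, so that $|\varphi|\le L_\Phi a$. Since $2^{-m}\le n^{-2}$, averaging over $\omega_k$ alone and using \eqref{eq:riesz} turns $\varphi(\omega_k,1)$ into
\[
\varphi(0,1)+\partial_s\varphi(0,1)+O(L_\Phi an^{-2}).
\]
Neither $\varphi(0,t)$ nor $\delta^\circ=\delta_{k-1}+h(0,1)$ depends on observation $k$. The same is true of the Jacobian $-H^\circ$ of $\Gamma(\cdot\,;0,1)$ at $\delta^\circ$. Implicit differentiation gives
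\[
H^\circ\partial_sh(0,1)=X_k[e_k-f_{X_k}(\delta^\circ)],\qquad H^\circ\partial_th(0,1)=-q(\delta^\circ).
\]
The first right-hand side has conditional mean $q(\delta^\circ)$. Hence $\Ep_{k-1}\partial_s\varphi(0,1)=-\partial_t\varphi(0,1)$.

By \eqref{eq:h}, $|\varphi(0,t)|\le CL_\Phi aN^{-1/2}$ for $|t|\le\sqrt N$, and $\varphi(0,0)=0$. Thus $\varphi(0,t)=\sum_{j\ge1}c_jt^j$ with $|c_j|\le CL_\Phi aN^{-(j+1)/2}$. Therefore
\[
\varphi(0,1)-\partial_t\varphi(0,1)=\sum_{j\ge2}(1-j)c_j=O(L_\Phi aN^{-3/2}),
\]
which proves \eqref{eq:drift}.

\smallskip
\textsc{Step 4.} (Conditional second moments). For a random vector $V$, let $\sn V$ be the supremum of $(\Ep_{k-1}|v'V|^2)^{1/2}$ over complex unit vectors $v$. Put $h_k^0=(NJ)^{-1}\omega_kX_ke_k$. We claim that
\begin{equation}\label{eq:second}
\sn{h_k}\le\frac{C\sqrt m}{N\sqrt p},\qquad\sn{h_k-h_k^0}\le\frac{Cam^{3/2}}{N\sqrt p}.
\end{equation}
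Write $\Psi_{k-1}(\delta_k)=-Hh_k+V_k$ with $H=H_{k-1}(\delta_{k-1})$. The equation $\Psi_k(\delta_k)=0$ becomes
\[
NJ(h_k-h_k^0)=(NJ-H)h_k+V_k-q(\delta_k)-\omega_kX_kf_{X_k}(\delta_k).
\]
The matrix $H$ is known at time $k-1$. By \eqref{eq:hess}, the first term has seminorm at most $CamNp\sn{h_k}$. The last two terms have seminorm at most $C\sqrt m\,pa$. For $V_k$, Taylor's theorem and the Cauchy--Schwarz inequality give
\[
|v'V_k|^2\le Cp^2\int|x'h_k|^2\dd\mu_k\int|v'x|^2|x'h_k|^2\dd\mu_k .
\]
The first integral is at most $CmNa^2/\kappa$, by \eqref{eq:h}. The second has conditional mean at most $CmN\kappa\sn{h_k}^2$. Hence $\sn{V_k}\le CamNp\sn{h_k}$. Altogether,
\[
\sn{h_k-h_k^0}\le Cam\sn{h_k}+Ca\sqrt m/N .
\]
Since $\sn{h_k^0}\le C\sqrt m/(N\sqrt p)$ and $am=o(1)$, this proves \eqref{eq:second}.

\smallskip
\textsc{Step 5.} (The path is not stopped). For a pool point $x$, apply \eqref{eq:drift} to $\Phi(\delta)=x'\delta$. The accumulated conditional means of the increments of $x'\delta_k$ are at most $Ca\sqrt{\kappa/N}\le a/4$. The remaining martingale has increments bounded by $Cm\xi$, by \eqref{eq:h}. Its predictable variation is at most $Cm\xi$, by \eqref{eq:second}. We have $a^2/(m\xi)=m^2$. By Freedman's inequality, the real or imaginary part of the martingale ever exceeds $a/4$ in absolute value with probability at most $4e^{-m^2/C}$. A union bound over the pool shows that $|\delta_k|_Q\le a$ for all $k$ with probability at least $1-n^{-6}$.

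For the first bound in \eqref{eq:reg}, apply the matrix inequality to the real and imaginary parts, with $b=Cm\kappa p$, $v=CNm\kappa p^2$ and $u=aNp/2$. For the second, use $b=C\kappa$, $v=CN\kappa$ and $u=N/2$. Each failure probability is at most $2de^{-m^2/C}$. So $N$ is regular with probability at least $1-2n^{-6}$.

On this event $\beta+\delta_N$ solves \eqref{eq:score}, because $a\le1/m$. The first bound in \eqref{eq:reg} shows that $H_N(0)$ is invertible, so the $X_i$ span $\mathbb R^d$. By Lemma \ref{lem:weights}(3), $\widehat\eta(x)=\eta(x)+x'\delta_N$ on the whole pool. This proves part (1).

\smallskip
\textsc{Step 6.} (Linearization). Take $\Phi(\delta)=Q[g\Lambda(\eta+c+x'\delta)]$, for which $L_\Phi\le Cp$. If $k-1$ is regular, put
\[
D_k=\Phi(\delta_k)-\Phi(\delta_{k-1})-Q[g\lambda(\eta+c)x']\,h_k^0 ,
\]
and otherwise put $D_k=0$. When $N$ is regular, $Q[gS]=\sum_kD_k$. The gradient of $\Phi$ at $\delta_{k-1}$ differs from its gradient at zero by at most $Cpa$. The second-order Taylor remainder is at most $Cp\|h_k\|^2$. By \eqref{eq:h} and $d\le\kappa$,
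\[
\Ep_{k-1}\|h_k\|^4\le(a^2/\kappa)\,d\,\sn{h_k}^2\le a^2\sn{h_k}^2 .
\]
Hence \eqref{eq:second} gives
\[
(\Ep_{k-1}|D_k|^2)^{1/2}\le Cp\big(a\sn{h_k}+\sn{h_k-h_k^0}\big)\le Cam^{3/2}\sqrt p/N .
\]
Also $\Ep_{k-1}h_k^0=0$, so \eqref{eq:drift} gives $|\Ep_{k-1}D_k|\le CpaN^{-3/2}$. By orthogonality of martingale differences,
\[
\Big\|\sum_kD_k\Big\|_2\le Cam^{3/2}\sqrt{p/N}=Cm^3\sqrt\kappa/N .
\]
Together with Step 1, this proves part (2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:ranks}}

\textsc{Step 1.} (From ranks to cuts). For a cut with endpoint $r$, put
\[
g_A(x)=\Ep[g(Z)\mid R=r,X=x]\,\varrho_R(r,x).
\]
Then $|g_A|\le B$ and $\int Pg_A^2\,\dd\nu_R\le BPg^2$. Write $\psi_A(Z)=\int g_A(x)\ell_{A,x}(Z)\dd P(x)$. We have
\begin{equation}\label{eq:mix}
P[g(\widehat u_R-u_R)]=\int P[g_A(\widehat F_A-F_A)]\dd\nu_R,\qquad\psi_R[g]=\int\psi_A\,\dd\nu_R ,
\end{equation}
and $P(\widehat u_R-u_R)^2\le B\int P(\widehat F_A-F_A)^2\dd\nu_R$. By Minkowski's inequality, we may bound each cut separately and integrate.

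Suppose first that $\ell_{A,x}$ has its unrestricted form and $p_A>0$. Then $\psi_A=v_A'Xe_A$ with $v_A=J_A^{-1}P[g_A\lambda(X'\beta_A)X]$. By \eqref{eq:scale}, $\|v_A\|^2\le CPg_A^2$. Hence
\begin{equation}\label{eq:psiA}
P\psi_A=0,\qquad P\psi_A^2\le Cp_APg_A^2,\qquad|\psi_A|\le C\sqrt\kappa .
\end{equation}

Now let a cut and a shift $c$ satisfy the conditions of Lemma \ref{lem:cut}, and let $|g_0|\le B$. Put $v=J^{-1}P[g_0\lambda(\eta+c)X]$, so that $\|v\|\le C$. Average Lemma \ref{lem:cut}(2) over the $M$ draws and take real parts. The averaged weights $\bar\omega_i$ satisfy $\Ep|\bar\omega_i-1|^2\le m/M$. Replacing them by one therefore costs at most $C\sqrt{m/(MN)}$ in $L^2$. Using also Lemma \ref{lem:cut}(1), we obtain
\begin{gather}
\big\|P[g_0(\widetilde F_{A,c}-\Lambda(\eta+c))]-P_I[v'Xe_A]\big\|_2\le C\epsilon_n,\label{eq:avg1}\\
\Ep\,P(\widetilde F_{A,c}-\Lambda(\eta+c))^2\le C(p^2a^2+n^{-6})\le Cn\epsilon_n^2 .\label{eq:avg2}
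\end{gather}
The same bounds hold when $I$ is half of a fold. Note that $\epsilon_n\ge1/n$.

\smallskip
\textsc{Step 2.} (Case I). Part (3) follows from \eqref{eq:mix} and \eqref{eq:psiA}. Cuts with $p_A=0$ contribute nothing. Lemma \ref{lem:cut} applies to every cut with $p_A\ge\tau/2$. We have $|\widehat\pi_A(1-\widehat\pi_A)-p_A|\le|\widehat\pi_A-\pi_A|$ and $n\tau\ge\log^6n$. By Bernstein's inequality, outside an event of probability $n^{-6}$, the algorithm selects $\widetilde F_{A,0}$ if $p_A>2\tau$ and selects $\widehat\pi_A$ if $p_A<\tau/2$.

For $p_A>2\tau$, the bounds \eqref{eq:avg1} and \eqref{eq:avg2} therefore hold for $\widehat F_A$, with $c=0$ and $g_0=g_A$.

For $p_A\le2\tau$, Assumption \ref{ass:dr}(c) gives $|F_A-\pi_A|\le Cp_A$. Hence $\Ep P(\widehat\pi_A-F_A)^2\le C(p_A^2+p_A/n)$. If moreover $p_A\ge\tau/2$, the first inequality in \eqref{eq:avg2} controls the other possible value of $\widehat F_A$. Since $\sqrt{p_A/n}\le p_A+1/n$, in both situations
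\[
\big(\Ep P(\widehat F_A-F_A)^2\big)^{1/2}+\|P_I\psi_A\|_2\le C(p_A+1/n).
\]
Integration over the cuts gives part (1). It also gives $\Ep P(\widehat u_R-u_R)^2\le C(n\epsilon_n^2+\Delta(\tau))$. This proves part (2), because $n\epsilon^2\ge n\epsilon_n^2+\Delta(\tau)$.

\smallskip
\textsc{Step 3.} (Case II: the tail parameter). Cuts with endpoint in $[\bar r^-,\bar r^+]$ have $p_A\ge B^{-2}$, so Step 1 covers them. Fix a tail and write $\eta=x'\beta_{\bar A}$. Lemma \ref{lem:cut} applies to $\bar A$ with every shift. Let $a$ be its radius for $N=n/6$. Then $a=o(1)$, $na^2\ge m^3$ and $a/\sqrt n\le C\epsilon_n$. By \eqref{eq:scale}, $|\eta|\le C$ and $\lambda_0:=P\lambda(\eta+\gamma)\ge B^{-4}$. Hence $P\phi=0$, $P\phi^2\le C$ and $|\phi|\le C\sqrt\kappa$.

Let $P_1$ and $P_2$ be the empirical measures of the two halves. Let $\widetilde F^{(1)}_c$ be the fit at $\bar A$ from the first half, and put $\Xi=P_2[1\{R\le r_0\}-\widetilde F^{(1)}_\gamma]$. By \eqref{eq:avg1}, \eqref{eq:avg2} and independence of the halves, $\|\Xi-\Xi_0\|_2\le C\epsilon_n$, where
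\[
\Xi_0=P_2e_{A_0}-P[\lambda(\eta+\gamma)X']J_{\bar A}^{-1}P_1[Xe_{\bar A}].
\]
The summands of $\Xi_0$ are centered, have bounded variance and are bounded by $C\sqrt\kappa$. So $\|\Xi_0\|_4\le Cn^{-1/2}$.

For a small constant $c_1>0$, consider the event on which
\begin{itemize}
\item $|\widehat\eta_{\bar A,j}-\eta|\le a$ for all $M$ fits from the first half, at all points of the second half;
\item $|(P_2-P)\lambda(\eta+\gamma)|\le a$ and $|\Xi|\le c_1$.
\end{itemize}
By Lemma \ref{lem:cut}(1) with $M\le n$, Hoeffding's inequality and Markov's inequality, this event fails with probability at most $C\epsilon_n^2$. On it, the increasing function $c\mapsto P_2\widetilde F^{(1)}_c$ has derivative $\lambda_0+O(a+|c-\gamma|)$. For small enough $c_1$, the root $\widehat\gamma_1$ in Algorithm \ref{alg:tail} therefore exists and satisfies
\[
|\widehat\gamma_1-\gamma|\le C|\Xi|\le1,\qquad|\widehat\gamma_1-\gamma-\Xi/\lambda_0|\le C(a|\Xi|+\Xi^2).
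\]
On the same event $\Xi^2\le C(\Xi_0^2+|\Xi-\Xi_0|)$, which has $L^2$ norm at most $C\epsilon_n$. Also $\|a\Xi\|_2\le C\epsilon_n$. Exchange the halves and average. We obtain an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C\epsilon_n^2$, on which $|\widehat\gamma-\gamma|\le1$, such that
\begin{equation}\label{eq:gamma}
\|(\widehat\gamma-\gamma-P_I\phi)1_{\mathcal G}\|_2+\|(\widehat\gamma-\gamma)^21_{\mathcal G}\|_2\le C\epsilon_n .
\end{equation}

\smallskip
\textsc{Step 4.} (Case II: the tail cuts). Take a cut in this tail and put $s=s(r)>0$. Let $E(x)=M^{-1}\sum_j\min(|\widehat\eta_{\bar A,j}(x)-\eta(x)|,1)$, for the fits from the whole fold. By Lemma \ref{lem:weights}(2),
\[
\big|\widetilde F_{\bar A,s\widehat\gamma}-\widetilde F_{\bar A,s\gamma}-s(\widehat\gamma-\gamma)\lambda(\eta+s\gamma)\big|\le2s|\widehat\gamma-\gamma|E+s^2(\widehat\gamma-\gamma)^2 .
\]
By Lemma \ref{lem:cut}(1), $PE$ is at most $a$ plus a variable with $L^2$ norm at most $Cn^{-3}$. On $\mathcal G$, combine this with \eqref{eq:gamma} and with \eqref{eq:avg1} at the cut $\bar A$, taking $c=s\gamma$ and $g_0=g_A$. Off $\mathcal G$, use $|\widehat F_A-F_A|\le1$ and
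\[
\|1_{\mathcal G^c}P_I\psi_A\|_2\le\Pr(\mathcal G^c)^{1/4}\|P_I\psi_A\|_4\le C(1+s)\sqrt{\epsilon_n/n}\le C(1+s)\epsilon_n .
\]
Here we used that $\psi_A$ is centered, with $P\psi_A^2\le C(1+s)^2Pg_A^2$ and $|\psi_A|\le C(1+s)\sqrt\kappa$. These facts follow as in \eqref{eq:psiA} from the bounds on $\phi$. We conclude that
\[
\|P[g_A(\widehat F_A-F_A)]-P_I\psi_A\|_2\le C(1+s^2)\epsilon_n .
\]
Since $\widetilde F_{\bar A,c}$ is $1$-Lipschitz in $c$, \eqref{eq:avg2} and \eqref{eq:gamma} also give $\Ep P(\widehat F_A-F_A)^2\le C(1+s^2)n\epsilon_n^2$.

It remains to integrate in $s$. We have $1/B\le|P[\Lambda(\eta+\gamma)-\Lambda(\eta)]|\le|\gamma|/4$. Together with $|\eta|\le C$ and \eqref{eq:tail}, this yields $P\{s(R)>u\}\le Ce^{-4u/B}$ for $u\ge0$. So $s^2$ has a bounded integral over the tail. Parts (1)--(3) now follow from \eqref{eq:mix}, with the Cauchy--Schwarz inequality for the variance bound in part (3). \qed

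\subsection{Proof of Theorem \ref{thm:main}}
Let $P_{I_k}$ be the empirical measure of fold $k$. Put $d_R=\widehat u_R^{(2)}-u_R$ and $d_S=\widehat u_S^{(3)}-u_S$. Both are bounded by one. Then
\begin{multline*}
P_{I_1}[\widehat u_R^{(2)}\widehat u_S^{(3)}]-\theta_{RS}=(P_{I_1}-P)[u_Ru_S]+P[u_Sd_R]+P[u_Rd_S]\\
+P[d_Rd_S]+(P_{I_1}-P)[u_Sd_R+u_Rd_S+d_Rd_S].
\end{multline*}
By Lemma \ref{lem:ranks}(1), the second and third terms are within $C\epsilon$ in $L^2$ of $P_{I_2}\psi_R[u_S]$ and $P_{I_3}\psi_S[u_R]$. For the fourth term, condition on fold 3 and its weights, and apply the lemma with $g=d_S$:
\[
\|P[d_Rd_S]\|_2\le C\epsilon+C(\Ep Pd_S^2/n)^{1/2}\le C\epsilon .
\]
The last term is centered given folds 2 and 3. Its second moment is at most $C\,\Ep(Pd_R^2+Pd_S^2)/n\le C\epsilon^2$. Averaging over the three rotations of the folds gives
\[
\Big\|\widehat\theta_{RS}-\theta_{RS}-\frac1n\sum_{i=1}^n\psi_{RS}(Z_i)\Big\|_2\le C\epsilon .
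\]
This proves the expansion of $\breve\rho_C$.

Stack the three errors $\widehat\theta_{RS}-\theta_{RS}$ as $V=V_0+V_1$, where $V_0$ is the linear term. Lemma \ref{lem:ranks}(3) and $\kappa\le n$ give $\Ep\|V_0\|^4\le Cn^{-2}$. The map that defines $\widehat\rho_C$ is bounded. By Assumption \ref{ass:dr}(d), it has bounded second derivatives on a ball of fixed radius around the true value. Its linearization error is thus at most
\[
C\min(\|V\|^2,\|V\|)\le C(\|V_0\|^2+\|V_1\|),
\]
which has $L^2$ norm at most $C(1/n+\epsilon)\le C\epsilon$. The linear term is the sample mean of $\psi$, up to $O(\|V_1\|)$. Finally, Lemma \ref{lem:ranks}(3) shows that $\psi$ and $\psi_{YW}$ are centered, have bounded variance and are bounded by $C\sqrt\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:infer}}
Regimes (a) and (b) fall under Case I, and regime (c) under Case II. In all three, $\sqrt n\epsilon_n\to0$. In (a), $\sqrt n\Delta(\tau)\le32/\log^2n$ by \eqref{eq:Delta}. In (b), every cut has $p_A=0$ or $p_A\ge B^{-2}$, so $\Delta(\tau)=0$ for large $n$. Hence $\sqrt n\epsilon\to0$. Since $|\psi|\le C\sqrt\kappa=o(\sqrt n)$, the normal limit follows from Theorem \ref{thm:main} and Lindeberg's theorem.

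For large $n$ the batch size satisfies $n/\log n\le n'\le n$. So $\kappa\log^6n'\le n'\tau$ in (a) and (b), and $\kappa\log^6n'\le n'/\log n$ in (c). Theorem \ref{thm:main} therefore applies to each batch, with a remainder that is $o(1/\sqrt{n'})$. Up to $o(1)$ in $L^2$, the batch errors multiplied by $\sqrt{n'}$ equal independent centered variables with variance $\sigma^2$ and fourth moments at most $C(1+\kappa/n')\le C$. Since $G\to\infty$, Chebyshev's inequality gives $\widehat\sigma-\sigma\to_{\Pr}0$. Coverage follows from Slutsky's lemma. The argument for $\breve\rho_C$ is the same. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
In this proof, constants may depend on $B$ and $K$.

\smallskip
\textsc{Step 1.} (A family of laws). Let $L=\lfloor\kappa/K\rfloor$. Each unit has $K$ independent labels $l_1,\dots,l_K$, each uniform on $\{1,\dots,L\}$. Let $X$ contain an intercept and $L-1$ indicators for each label. Then $d=1+K(L-1)\le\kappa$. By symmetry the leverage is constant, so it equals $d$.

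Fix $b\in(0,1/4]$ with $e^{2b}(1+b)/(1-b)\le B$. For an array of signs $\varsigma_{kl}\in\{-1,1\}$ define
\[
h(x)=\frac bK\sum_{k=1}^K\varsigma_{kl_k},\qquad\chi(x)=\prod_{k=1}^K\varsigma_{kl_k}.
\]
Put $n_*=(L^K/8)^{1/(K+1)}$ and $p=n_*/(8n)$. Since $\kappa\le n$, we have $p\le\kappa^{-1/(K+1)}$. Give $Y$ the conditional distribution function
\[
F(y\mid x)=\Lambda\big(\Lambda^{-1}(y)+(1-y/p)_+\,h(x)\big),\qquad0<y<1 .
\]
Its density $f(y\mid x)$ equals one for $y>p$. For $y<p$,
\[
f(y\mid x)=\frac{\lambda\big(\Lambda^{-1}(y)+(1-y/p)h(x)\big)}{\lambda(\Lambda^{-1}(y))}\Big(1-\frac{y(1-y)}p\,h(x)\Big),
\]
which lies in $[e^{-b}(1-b),\,e^b(1+b)]$. In particular $f>1/2$. The index is linear in $x$, and the choice of $b$ gives Assumption \ref{ass:dr}(c) for $Y$.

On $[0,1]$ let $H(t)=t\sinh^K((1-t)b/K)$ and $g=H-\int_0^1H$. Extend $g$ by zero. Then $|g|\le1$ and $\int g=0$. Also $c_K:=\int_0^1Hg>0$, because $H$ is not constant. For $\vartheta\in\{0,1/2\}$, give $(Y,W)$ the conditional density
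\begin{equation}\label{eq:joint}
f(y\mid x)+\vartheta\,\chi(x)\,g(y/p)\,(2w-1),\qquad(y,w)\in(0,1)^2 .
\end{equation}
This function is positive. Its $y$-marginal is $f(y\mid x)$ and its $w$-marginal is uniform. So all these laws belong to $\mathcal P(\kappa,B)$. Draw the signs independently and uniformly, and let $\Pi_\vartheta$ be the resulting mixture law of the sample.

\smallskip
\textsc{Step 2.} (The slopes are separated). From \eqref{eq:joint},
\[
\rho_C=2\vartheta p\int_0^1\Ep[\chi(X)F(pt\mid X)]\,g(t)\,\dd t .
\]
This is zero for $\vartheta=0$. Uniformly in $t$ and $x$, $F(pt\mid x)=pt\,e^{(1-t)h(x)}+O(p^2)$. Let $u=(1-t)b/K$ and $\bar\varsigma_k=L^{-1}\sum_l\varsigma_{kl}$. The labels are independent, so
\[
\Ep\big[\chi(X)e^{(1-t)h(X)}\big]=\prod_{k=1}^K(\sinh u+\bar\varsigma_k\cosh u).
\]
For $\vartheta=1/2$ it follows that $\rho_C=p^2[c_K+O(p+\max_k|\bar\varsigma_k|)]$. Each $\bar\varsigma_k$ has prior variance $1/L$. If $\kappa_0$ is large enough, then $\rho_C\ge c_Kp^2/2$ with prior probability at least $7/8$.

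\smallskip
\textsc{Step 3.} (The mixtures are close). Call an observation \emph{low} if $Y_i\le p$. Call its $k$th label \emph{private} if no other low observation has the same $k$th label. Let $\mathcal E$ be the event that every low observation has at least one private label.

Under every law in the family $F(p\mid x)=p$, so the set of low observations is independent of the labels. By Markov's inequality, there are more than $n_*$ of them with probability at most $1/8$. Given a set of at most $n_*$ low observations, a particular one has no private label with probability at most $(n_*/L)^K$. Hence
\[
\Pi_\vartheta(\mathcal E^c)\le1/8+n_*^{K+1}/L^K=1/4 .
\]

On $\mathcal E$ the two mixture densities are equal. To see this, note that the factor \eqref{eq:joint} equals one for an observation that is not low. For each low observation choose one private label. The sign attached to that label enters the likelihood only through the factor of that observation. Given all the other signs, we can therefore average the factors separately over the chosen signs. Each $\chi(X_i)$ is odd in its chosen sign, so every term containing $\vartheta$ vanishes. Thus the total variation distance between $\Pi_0$ and $\Pi_{1/2}$ is at most $1/4$.

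\smallskip
\textsc{Step 4.} (The lower bound). Put $t_*=c_Kp^2/4$. By Step 3, every estimator satisfies
\[
\Pi_0\{T_n\ge t_*\}+\Pi_{1/2}\{T_n<t_*\}\ge3/4 .
\]
By Step 2, the prior-averaged probabilities of $|T_n-\rho_C|\ge t_*$ under the two hypotheses add to at least $3/4-1/8$. So this probability is at least $1/4$ for some law in the family. Moreover, $t_*$ is at least a constant times $\kappa^{2K/(K+1)}/n^2$.

For the term $n^{-1/2}$, keep the same design and let $(Y,W)$ be independent of $X$, with density $1+\vartheta(2y-1)(2w-1)$ and $\vartheta\in\{0,n^{-1/2}\}$. Then $\rho_C=\vartheta/3$. The chi-squared divergence between the two sample laws is at most $e^{1/9}-1$, so their total variation distance is below $1/4$. The same testing argument gives the threshold $1/(6\sqrt n)$. The larger of the two thresholds is at least half their sum, which proves the first claim.

\smallskip
\textsc{Step 5.} (The rate). Let $\kappa=n^\mu$. Since $K$ is arbitrary, the first claim shows that the minimax risk is at least $n^{-\min(1/2,\,2-2\mu)-o(1)}$. Conversely, take $\tau=\kappa\log^6n/n$, which is at most one for large $n$. Then $\epsilon_n\le2n^{-1/2}$. Theorem \ref{thm:main} and \eqref{eq:Delta} give
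\[
\sup_{P\in\mathcal P(\kappa,B)}\|\widehat\rho_C-\rho_C\|_2\le C\Big(\frac1{\sqrt n}+\frac{\kappa^2\log^{12}n}{n^2}\Big),
\]
which completes the proof. \qed

\end{document}
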